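# Exact minimax rates for the linear adjustment model of posterior drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the target log-odds equal the source log-odds plus a linear term $\beta^\top T(x)$. Maity, Dutta, Terhorst, Sun and Banerjee stated the excess risk bound $(r_m\sqrt{\log n}+\sqrt{d_T/n})^{1+\alpha}$ for sub-Gaussian $T$, leaving a logarithmic gap to their lower bound. We determine the minimax rate up to constant factors for bounded, sub-Gaussian and heavier-tailed $T$ of any fixed dimension. For bounded $T$ the logarithm disappears. For sub-Gaussian $T$ the earlier bound is unattainable: the source term must be multiplied by $\exp(c_*\sqrt{\log m})$, for an explicit $c_*$, and $d_T$ must be replaced by $d_T+\log n$. The optimal classifier combines offset logistic regression with a local polynomial estimate whose bandwidth follows the variance of the source labels. In the sub-Gaussian case the upper bound is uniform in $d_T$, and so is the matching lower bound unless $1<\alpha<2$.

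## 1 Introduction

In transfer learning, a large sample from a source distribution $\mathbb P$ is used to help with prediction under a target distribution $\mathbb Q$, from which few observations are available. The possible gain depends on how the two distributions are related. Under *posterior drift* their regression functions
$$\eta_P(x)=\mathbb P(Y=1\mid X=x),\qquad \eta_Q(x)=\mathbb Q(Y=1\mid X=x)$$
differ. Cai and Wei (2021) obtained minimax rates when the decision boundary is shared. Reeve et al. (2021), Fan et al. (2025) and Wang and Ning (2025) let the boundary move, subject to various structural conditions.

This paper concerns the linear adjustment model of Maity et al. (2021),
$$\gamma(\eta_Q(x))=\gamma(\eta_P(x))+\beta^\top T(x),\qquad \beta,\ T(x)\in\mathbb R^{d_T},\tag{1.1}$$
where $\gamma$ is the logit and $T$ is known. Let $m$ and $n$ be the source and target sample sizes, $r_m$ the pointwise accuracy of a source estimate, and $\alpha$ the margin exponent. Their main result (Theorem 2.6; all comparisons are with the arXiv version) bounds the excess risk by
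$$C\big(r_m\sqrt{\log n}+\sqrt{d_T/n}\big)^{1+\alpha}.\tag{1.2}$$
Their lower bound has no $\sqrt{\log n}$, and their Remark 2.7 suggests that this factor cannot be avoided when controlling the integrated source error. The other works above use different relations between $\eta_P$ and $\eta_Q$ and do not settle the question. For logistic regression without an estimated offset, Abramovich and Grinshtein (2019) obtain the slower rate $(d_T/n)^{(1+\alpha)/(2+\alpha)}$ under the margin condition.

We find the exact rate, which turns out to depend on the tails of $T$.

* For bounded $T$, the estimator of Maity et al. attains $(r_m+\sqrt{d_T/n})^{1+\alpha}$. This covers every continuous $T$ on a compact feature space. One finite moment of the source error suffices in place of sub-Gaussian concentration.
* For sub-Gaussian $T$ and an $s$-smooth $\eta_P$ on $[0,1]^{d_F}$, the minimax rate is
$$\left(m^{-\frac{s}{2s+d_F}}\,e^{c_*\sqrt{\log m}}+\sqrt{\frac{d_T+\log n}{n}}\right)^{1+\alpha}.\tag{1.3}$$
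Both terms of (1.2) therefore need correction in this case.
* Both results are instances of one formula, which also covers all tails $\exp(-t^p)$ with $p>1$.

The tails matter because $\gamma(\eta_P)=-\beta^\top T$ on the target decision boundary. If the boundary passes through the tail of $T$, then $\eta_P$ is close to $0$ or $1$ there, and it must be estimated to small relative error.

Section 2 presents the estimators and the upper and lower bounds. Section 3 lists the remaining questions. Appendix A collects standard facts and Appendix B contains the proofs.

## 2 Posterior drift under the logistic link

We write $\sigma=\gamma^{-1}$, $\ell(y,a)=-ya+\log(1+e^a)$ and $v_P=\eta_P(1-\eta_P)$. The Euclidean norm is $\|\cdot\|$, a closed ball is $\mathbb B(x,h)$, and $\|W\|_q=(\mathbf E|W|^q)^{1/q}$, where $\mathbf E$ averages over the two independent samples. The feature space is $\mathcal X$ and the target sample is $(X_i,Y_i)_{i\le n}$, with $n\ge2$.

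Let $\hat\eta_P:\mathcal X\to(0,1)$ be computed from the source sample. Following Maity et al., set
$$\hat\beta\in\arg\min_b\frac1n\sum_{i=1}^n\ell\big(Y_i,\gamma(\hat\eta_P(X_i))+b^\top T(X_i)\big),\tag{2.1}$$
with $\hat\beta=0$ if there is no minimizer. The target estimate and the classifier are
$$\hat\eta_Q=\sigma\big(\gamma(\hat\eta_P)+\hat\beta^\top T\big),\qquad \hat f=\mathbb I\{\hat\eta_Q>1/2\}.\tag{2.2}$$

### 2.1 Rates for the excess risk

With $f_*=\mathbb I\{\eta_Q>1/2\}$, the excess risk of a classifier $f$ is
$$\mathcal E_{\mathbb Q}(f)=\int|2\eta_Q-1|\,\mathbb I\{f\ne f_*\}\,d\mathbb Q_X.$$
We assume (1.1) throughout. The first condition is the usual one on the noise.

**Assumption 1 (Margin).** Let $A_t=\{x:0<|\eta_Q(x)-1/2|<t\}$. There are $\alpha,C_\alpha>0$ such that $\mathbb Q_X(A_t)\le C_\alpha t^\alpha$ for all $t>0$.

The next condition describes the source estimate. It allows the estimate to be more accurate where the source labels have small variance.

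**Assumption 2 (Source accuracy).** There are $r_m\in(0,1]$ and constants $C_0,\zeta>0$, $\theta\in(0,1]$ and $q\ge2$, with $q>1+\alpha$, such that for $\mathbb Q_X$-almost every $x$,
$$\|\hat\eta_P(x)-\eta_P(x)\|_q\le C_0\,r_m\big(v_P(x)+r_m^\zeta\big)^{1-\theta}.$$

For $\theta=1$ this is a plain moment bound. It follows from the sub-Gaussian concentration that Maity et al. assume, and use at $\mathbb Q_X$-almost every point. Section 2.2 constructs an estimate with $\theta<1$.

**Assumption 3 (Information).** There are $B,\kappa>0$ such that $\|\beta\|\le B$ and
$$H:=\int\eta_Q(1-\eta_Q)\,TT^\top d\mathbb Q_X\succeq\kappa I.$$

Maity et al. require the population loss to be strongly convex on all of $\mathbb R^{d_T}$. That loss is Lipschitz, so their condition has to be read locally. Strong convexity on any neighbourhood of $\beta$ implies our condition on $H$. A bound on $\|\beta\|$ is implicit in their constants.

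To describe the tails of $T$, call $\tau:[0,\infty)\to[0,\infty)$ an *envelope* if it is continuous, concave, nondecreasing and not identically zero, with $\tau(0)=0$ and $\tau(z)/z\to0$ as $z\to\infty$.

**Assumption 4 (Tails).** For an envelope $\tau$, all unit vectors $a$ and all $z\ge0$,
$$\mathbb Q_X\big(|a^\top T|>\tau(z)\big)\le2e^{-z}.$$

If $\|T\|\le K$, we may take $\tau(z)=K\min(1,z/\log2)$. The sub-Gaussian assumption of Maity et al. gives $\tau(z)=\sqrt{Mz}$. Multiples of $z^{1/p}$ with $1<p<2$ allow heavier tails.

We work in either of two regimes:

* **(F)** $\tau$ is any envelope and $d_T$ is fixed.
* **(G)** $\tau(z)=\sqrt{Mz}$ and $d_T$ is arbitrary.

Constants $c,C$ depend only on $\tau$ and on the constants in the assumptions, and in regime (F) also on $d_T$. They never depend on $m$, $n$, $r_m$ or the map $T$.

For $r\in(0,1]$, let $\delta_\theta(r)$ be the solution in $[r,1]$ of
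$$\delta=r\exp\big\{\theta B\,\tau\big(\alpha\log(1/\delta)\big)\big\}.\tag{2.3}$$
It exists and is unique, since the right side is continuous, nonincreasing in $\delta$, and equal to $r$ at $\delta=1$. For bounded $\tau$ we have $\delta_\theta(r)\asymp r$. In regime (G),
$$\delta_\theta(r)\asymp r\exp\big\{\theta B\sqrt{M\alpha\log(1/r)}\big\}.\tag{2.4}$$
Indeed, put $y=\log(1/\delta)$, $y_0=\log(1/r)$ and $k=\theta B\sqrt{M\alpha}$. Then $y_0=y+k\sqrt y$, so $0\le\sqrt{y_0}-\sqrt y\le k/2$.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–4 hold, in regime (F) or (G).*

*(a) The classifier (2.2) satisfies*
$$\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le C\left(\delta_\theta(r_m)+\frac{\sqrt{d_T}+\tau(\log n)}{\sqrt n}\right)^{1+\alpha}.$$

*(b) Suppose also that, for a constant $C'$, all unit vectors $a$, all $t>0$ and all $z\ge0$,*
$$\mathbb Q_X\big(A_t\cap\{|a^\top T|>\tau(z)\}\big)\le C't^\alpha e^{-z}.\tag{2.5}$$
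*Then*
$$\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le C\big(r_m+\sqrt{d_T/n}\big)^{1+\alpha}.$$

The proof is in Appendix B.1. We expand $\hat\beta-\beta$ into a linear term and a remainder, bound the $q$-th moment of $\hat\eta_Q-\eta_Q$ integrated over each set $A_t$, and sum over dyadic values of $t$. Treating the linear term separately gives the sum $\sqrt{d_T}+\tau(\log n)$, where a bound on $\|\hat\beta-\beta\|$ alone would give the product.

**Remark 1.** Condition (2.5) holds with $C'=2C_\alpha$ for bounded $T$, with the envelope given above. More generally, it holds when Assumption 4 remains true conditionally on each $A_t$. In these cases part (b) removes $\sqrt{\log n}$ from (1.2) with no change to the estimator.

For the question of optimality we use the nonparametric setting of Audibert and Tsybakov (2007), as Maity et al. do. Let $\mathcal X\subset[0,1]^{d_F}$.

**Assumption 5 (Source design).** The support $S_P\subset\mathcal X$ of $\mathbb P_X$ contains that of $\mathbb Q_X$. On $S_P$, the law $\mathbb P_X$ has a density with values in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$. There are $c_0,r_0>0$ such that, for $x\in S_P$ and $h\le r_0$,
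$$\mathrm{Leb}(\mathbb B(x,h)\cap S_P)\ge c_0\,\mathrm{Leb}(\mathbb B(x,h)).$$

**Assumption 6 (Smoothness).** There are $s,L>0$ such that each $x\in\mathcal X$ has a polynomial $p_x$ of degree at most $\lfloor s\rfloor$ with $|\eta_P(x')-p_x(x')|\le L\|x'-x\|^s$ for all $x'\in\mathcal X$.

Let $\mathcal P(T)$ be the class of pairs $(\mathbb P,\mathbb Q)$ satisfying (1.1) and Assumptions 1 and 3–6. Define
$$r_m^*=m^{-\frac s{2s+d_F}},\qquad\theta_*=\frac{s+d_F}{2s+d_F},\qquad\mathcal R(T)=\inf_f\sup_{\mathcal P(T)}\mathbf E\,\mathcal E_{\mathbb Q}(f).$$
The infimum is over all classifiers that use both samples and know $T$.

**Theorem 2 (Lower bound).** *Let $\mathcal X=[0,1]^{d_F}$, and let the constants in Assumption 5 admit the uniform law. There are $L_0,\kappa_0>0$ such that the following hold when $L\ge L_0$, $\kappa\le\kappa_0$ and $C_\alpha\ge5^\alpha$.*

*(a) For each $d_T$ there is a Borel map $T$ such that, for all $m\ge n\ge2$,*
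$$\mathcal R(T)\ge c\min\left\{1,\ \delta_{\theta_*}(r_m^*)+\frac{\sqrt{d_T}+\tau(\log n)}{\sqrt n}\right\}^{1+\alpha}.$$
*In regime (G) with $1<\alpha<2$, the term $\sqrt{d_T}$ is to be omitted.*

*(b) For any sequence $r_m\in(0,1]$ there is a Borel map $T$ with the following property. For all $m,n$, there is a family of pairs satisfying (1.1) and Assumptions 1 and 3–5 on which one source estimate has $\sup_x|\hat\eta_P(x)-\eta_P(x)|\le r_m$, while every classifier has worst-case expected excess risk at least $c\,\delta_1(r_m)^{1+\alpha}$.*

The proof is in Appendix B.2. Part (a) is matched in Section 2.2. Part (b) shows that the source term of Theorem 1(a) is also sharp when only the accuracy $r_m$ is known.

**Remark 2.** The lower bounds concern a least favourable known $T$. For given sample sizes the proof prescribes $T$ at only finitely many points. If $T$ may depend on $m$ and $n$, it can therefore be taken to be a polynomial.

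**Remark 3.** Theorem 2 shows that (1.2) fails for general sub-Gaussian $T$, already when $d_T=1$. Taking $m=n$ contradicts its first term, by (2.4). Taking $m$ much larger than $n$ contradicts its second term.

The examples meet the hypotheses of Maity et al., with strong convexity read locally. In them $T(X)$ is symmetric, so their one-sided tail condition holds, and the population loss is strongly convex on each fixed ball, uniformly in $m$ and $n$. The discrepancy can be traced to the last lemma of their Appendix B.1, where a factor of the form $\exp\{c\sqrt{\log(1/\delta)}\}$ is absorbed into the constant $c_5$.

### 2.2 A variance-adapted estimate of the source regression function

The standard guarantee for a local polynomial estimate is Assumption 2 with $\theta=1$. For unbounded $\tau$ this does not match Theorem 2(a), so we shrink the bandwidth where $v_P$ is small. Patschkowski and Rohde (2016) developed this idea for estimating a density where it is small. A two-stage version suffices here.

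Let $U(z)$ be the vector of monomials of degree at most $\lfloor s\rfloor$, starting with $1$. Given source observations $(X_i^P,Y_i^P)_{i\le N}$, a point $x$ and a bandwidth $h$, put
$$U_i=U\Big(\frac{X_i^P-x}{h}\Big)\mathbb I\{\|X_i^P-x\|\le h\},\qquad\hat\Gamma=\frac1{Nh^{d_F}}\sum_iU_iU_i^\top.$$
Let $\check\eta_h(x)$ be $e_1^\top\hat\Gamma^{-1}(Nh^{d_F})^{-1}\sum_iU_iY_i^P$ clipped to $[0,1]$, or $1/2$ if $\hat\Gamma$ is singular.

Split the source sample into two halves, and set $\zeta=\min(1,1/s)$.

1. On the first half, compute $\tilde\eta=\check\eta_{h_0}(x)$ with $h_0=m^{-1/(2s+d_F)}$. Put $\hat v=\max\{\tilde\eta(1-\tilde\eta),(r_m^*)^\zeta\}$.
2. On the second half, compute $\check\eta_{\hat h}(x)$ with $\hat h=(\hat v/m)^{1/(2s+d_F)}$. Clip it to $[1/m,1-1/m]$ and call the result $\hat\eta_P(x)$.

**Theorem 3 (Source estimate).** *Under Assumptions 5 and 6, for $m\ge2$ and every $q\ge2$, this estimate satisfies the inequality of Assumption 2 at every $x\in S_P$, with $r_m=r_m^*$ and $\theta=\theta_*$.*

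The proof is in Appendix B.3. Theorems 1–3 together give the main result.

**Corollary 4 (Minimax rate).** *Take the constants of Theorem 2 and $m\ge n\ge\max(2,d_T)$. In regime (G), assume that $\alpha\notin(1,2)$ or $d_T=O(\log n)$. Then*
$$\sup_T\mathcal R(T)\asymp\left(\delta_{\theta_*}(r_m^*)+\frac{\sqrt{d_T}+\tau(\log n)}{\sqrt n}\right)^{1+\alpha},$$
*and (2.2) with the estimate above attains this rate. For bounded $\tau$ the rate is $(r_m^*+\sqrt{d_T/n})^{1+\alpha}$. For $\tau(z)=\sqrt{Mz}$ it is (1.3), with*
$$c_*=B\,\frac{s+d_F}{2s+d_F}\sqrt{\frac{M\alpha s}{2s+d_F}}.$$

For fixed $d_T$ the corollary covers all $\alpha>0$ and $s>0$. The classifier uses $s$, but not $\alpha$, $\tau$, $B$ or $\kappa$.

## 3 Future work

**Growing dimension with $1<\alpha<2$.** When $d_T\gg\log n$ and $1<\alpha<2$, Theorem 1 applies, but we have not proved that its term $\sqrt{d_T/n}$ is sharp. Our construction enforces the margin condition by letting $\mathbb Q_X$ depend on $\beta$, and in this range the covariates then reveal too much about $\beta$.

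**Exponential tails and other links.** The proofs use that $\exp\{B\tau(\log(1/t))\}$ grows more slowly than any power of $1/t$. This fails for exponential tails, and the analogous statement fails for the probit link with Gaussian tails. We expect the polynomial exponent of the rate to change in these cases.

## A Technical facts

In the appendices $d=d_T$ and $D=d_F$. Facts A1–A4 are standard; for background see Vershynin (2018, Chapters 2 and 4) and Tsybakov (2009, Chapter 2).

**A1 (Nets).** A ball of radius $\rho$ in $\mathbb R^d$ has a $t\rho$-net with at most $(3/t)^d$ points, for $t\le1$. There are at most $5^d$ unit vectors $a_j$ such that $\|x\|\le2\max_j|a_j^\top x|$ for all $x$.

**A2 (Averages).** Let $\bar V$ be the average of $n$ independent copies of $V$.

* (Marcinkiewicz–Zygmund.) For real $V$ and $k\ge2$, $\|\bar V-\mathbf EV\|_k\le C_k\|V\|_k/\sqrt n$.
* (Bernstein.) If $|V|\le K$, then $|\bar V-\mathbf EV|\le C(\sqrt{y\,\mathbf EV^2/n}+Ky/n)$ with probability at least $1-2e^{-y}$. Hence $\|\bar V-\mathbf EV\|_k\le C_k(\sqrt{\mathbf EV^2/n}+K/n)$.
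* (Bernstein and A1.) If $V\in\mathbb R^d$ and $a^\top V$ has sub-exponential norm at most $K$ for all unit $a$, then with probability at least $1-2e^{-y}$,
$$\|\bar V-\mathbf EV\|\le CK\big(\sqrt{(d+y)/n}+(d+y)/n\big).$$

The sub-exponential norm of a product is at most the product of the sub-Gaussian norms of its two factors.

**A3 (Random signs).** Let $\varepsilon$ be uniform on $\{\pm1\}^d$ and $Z=a^\top\varepsilon$ with $\|a\|=1$. Then $\Pr(|Z|>t)\le2e^{-t^2/2}$ and $\mathbf EZ^4\le3$. The Paley–Zygmund inequality gives $\Pr(|Z|\ge1/2)\ge3/16$. Every atom of $\sum_j\varepsilon_j$ has mass at most $d^{-1/2}$.

**A4 (Testing).** The Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')},\qquad\mathrm{kl}(\sigma(a),\sigma(a'))\le\frac{(a-a')^2}8.$$
Any test between two laws with divergence at most $1/2$ has average error at least $1/4$ (Pinsker). For any law $P_0$, any test among $P_1,\dots,P_J$ has average error at least $1-(\max_j\mathrm{KL}(P_j\|P_0)+\log2)/\log J$ (Fano). For $d\ge8$, there are at least $2^{d/8}$ points of $\{\pm1\}^d$ at pairwise Hamming distance at least $d/8$ (Varshamov–Gilbert).

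**A5 (Envelopes).** Concavity gives $\tau(z+z')\le\tau(z)+\tau(z')$ and $\min(1,k)\tau(z)\le\tau(kz)\le\max(1,k)\tau(z)$. Since $\tau(z)=o(z)$, for every $k>0$,
$$\exp\{B\tau(\alpha\log(1/t))\}\le C_k\,t^{-k},\qquad0<t\le1.$$

## B Proofs

### B.1 Upper bound

Write $r=r_m$, $u=\beta^\top T$ and $\lambda=\sqrt{d/n}+n^{-1/3}$. The error caused by the source estimate alone is
$$\Delta(x)=\sigma\big(\gamma(\hat\eta_P(x))+u(x)\big)-\eta_Q(x),\qquad\bar\Delta=\Big(\int\Delta^2\,d\mathbb Q_X\Big)^{1/2}.$$
The gradient of the loss in (2.1) at $\beta+b$ is
$$\Psi_n(b)=\frac1n\sum_{i=1}^n\Big\{\sigma\big(\gamma(\hat\eta_P(X_i))+(\beta+b)^\top T(X_i)\big)-Y_i\Big\}T(X_i).$$
Let $\Psi(b)$ be its expectation given the source sample, and put $\xi=\Psi(0)-\Psi_n(0)$. The proof of the theorem uses three lemmas, which are stated and proved after it.

**Proof of Theorem 1.** Set
$$\begin{aligned}
&\delta=\delta_\theta(r)+\frac{\sqrt d+\tau(\log n)}{\sqrt n},&&\Lambda=\tau(\alpha\log(1/\delta))&&\text{in part (a)},\\
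&\delta=r+\sqrt{d/n},&&\Lambda=0&&\text{in part (b)}.
\end{aligned}$$
The excess risk is at most one, so we may assume that $\delta$ is below a small constant. Then $\Lambda$ is well defined, and $\lambda\le2\delta^{2/3}$ is small too.

In both parts, for $t\ge\delta$, $z\ge0$ and unit $a$,
$$\mathbb Q_X\big(A_t\cap\{|a^\top T|>\Lambda+\tau(z)\}\big)\le Ct^\alpha e^{-z}.\tag{B.1}$$
In (b) this is (2.5). In (a), subadditivity of $\tau$ and Assumption 4 bound the left side by $2\delta^\alpha e^{-z}$.

Let $G$ be the event of Lemma B.3 and put $R=\hat\beta-\beta-H^{-1}\xi$. Since $\sigma$ is 1-Lipschitz,
$$|\hat\eta_Q(x)-\eta_Q(x)|\le|\Delta(x)|+|T(x)^\top H^{-1}\xi|+|T(x)^\top R|.$$
We integrate the $q$-th moment of each term over $A_t$, for $t\ge\delta$. By (B.1) and Assumption 1, Lemma B.1 applies to $A_t$ with $w=Ct^\alpha$. For the first term, Lemma B.2 gives
$$\int_{A_t}\mathbf E|\Delta|^q\,d\mathbb Q_X\le Ct^\alpha\big(re^{\theta B\Lambda}+r^{1+\zeta(1-\theta)}e^{B\Lambda}\big)^q.$$
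Given the source sample, $a^\top\xi$ is a centred average of terms bounded by $|a^\top T(X_i)|$. So A2 gives $\|a^\top\xi\|_q\le C\|a\|/\sqrt n$ for every fixed $a$, and
$$\int_{A_t}\mathbf E|T^\top H^{-1}\xi|^q\,d\mathbb Q_X\le\frac C{n^{q/2}}\int_{A_t}\|T\|^q\,d\mathbb Q_X\le Ct^\alpha\Big(\frac{\sqrt d+\Lambda}{\sqrt n}\Big)^q.$$
For the third term we integrate over $x$ first, and then use Lemmas B.3 and B.2:
$$\mathbf E\Big[\mathbb I_G\int_{A_t}|T^\top R|^q\,d\mathbb Q_X\Big]\le Ct^\alpha(1+\Lambda)^q\,\mathbf E\big[\mathbb I_G\|R\|^q\big]\le Ct^\alpha\big((1+\Lambda)(r+\lambda^2)\big)^q.$$

We claim that each quantity raised to the power $q$ on the right is at most $C\delta$. This is immediate when $\Lambda=0$. In part (a) it follows from four observations.

* Since $\delta\ge\delta_\theta(r)$, equation (2.3) gives $re^{\theta B\Lambda}\le\delta$. Hence also $r(1+\Lambda)\le C\delta$.
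* Since $\delta\ge r$, A5 gives $r^\zeta e^{B\Lambda}\le C$. Hence $r^{1+\zeta(1-\theta)}e^{B\Lambda}=re^{\theta B\Lambda}(r^\zeta e^{B\Lambda})^{1-\theta}\le C\delta$.
* Since $\delta\ge n^{-1/2}$, we have $\Lambda\le C\tau(\log n)$. Hence $(\sqrt d+\Lambda)/\sqrt n\le C\delta$.
* By A5, $1+\Lambda\le C/\delta$. Hence $(1+\Lambda)\lambda^2\le2(1+\Lambda)(\delta^2+n^{-1/2})\le C\delta$.

We have shown that
$$\mathbf E\Big[\mathbb I_G\int_{A_t}|\hat\eta_Q-\eta_Q|^q\,d\mathbb Q_X\Big]\le Ct^\alpha\delta^q,\qquad t\ge\delta.\tag{B.2}$$

We finish with a moment version of the peeling argument of Audibert and Tsybakov (2007). Where $\hat f\ne f_*$, we have $|\hat\eta_Q-\eta_Q|\ge|\eta_Q-1/2|$. Split the risk over $A_\delta$ and the shells $A_{2^j\delta}\setminus A_{2^{j-1}\delta}$. Markov's inequality and (B.2) give
$$\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le\Pr(G^c)+2C_\alpha\delta^{1+\alpha}+C\sum_{j\ge1}2^j\delta\,\frac{(2^j\delta)^\alpha\delta^q}{(2^{j-1}\delta)^q}.$$
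Since $q>1+\alpha$, both the series and $\Pr(G^c)\le C(r^q+n^{-q})$ are at most $C\delta^{1+\alpha}$. ∎

**Lemma B.1.** *Let $\Lambda\ge0$. Suppose that $\mathbb Q_X(A)\le w$ and $\mathbb Q_X(A\cap\{|a^\top T|>\Lambda+\tau(z)\})\le we^{-z}$ for all unit $a$ and $z\ge0$. Then, for every $k>0$ and unit $a$, with integrals against $\mathbb Q_X$,*
$$\int_Ae^{k|a^\top T|}\le C_kwe^{k\Lambda},\qquad\int_A|a^\top T|^k\le C_kw(1+\Lambda)^k,\qquad\int_A\|T\|^k\le C_kw(\sqrt d+\Lambda)^k.$$
*In particular these bounds hold with $A=\mathcal X$, $w=2$ and $\Lambda=0$.*

*Proof.* Suppose $W\ge0$ satisfies $\mathbb Q_X(A\cap\{W>\tau(z)\})\le we^{-z}$ for all $z\ge0$. Choose $b_k$ with $\tau(z)\le b_k+z/(2k)$ for all $z$. Integrating the tail gives
$$\int_Ae^{kW}\le e^{kb_k}\Big(w+\int_0^\infty\tfrac12e^{z/2}\,we^{-z}\,dz\Big)=2e^{kb_k}w.$$
Since $W^k\le e^{kW}$, the same bound holds for $\int_AW^k$.

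The first two claims follow with $W=(|a^\top T|-\Lambda)_+$. For the third, take $W=(\|T\|/2-\Lambda-\tau(2d))_+$. By A1 and subadditivity,
$$\mathbb Q_X(A\cap\{W>\tau(z)\})\le5^dwe^{-2d-z}\le we^{-z}.$$
Finally, $\tau(2d)\le C\sqrt d$ in both regimes. ∎

**Lemma B.2.** *For $\mathbb Q_X$-almost every $x$,*
$$\|\Delta(x)\|_q\le C_0\big(re^{\theta|u(x)|}+r^{1+\zeta(1-\theta)}e^{|u(x)|}\big).$$
*Moreover, $\|\bar\Delta\|_q\le Cr$.*

*Proof.* Fix $x$ and let $F(p)=pe^u/(1-p+pe^u)$, so that $\Delta=F(\hat\eta_P)-F(\eta_P)$. As Maity et al. observe, $0\le F'(p)=e^u/(1-p+pe^u)^2\le e^{|u|}$.

The function $F$ maps $[0,1]$ onto itself and is either concave or convex. If it is concave, every chord through $\eta_P$ has slope at most $F(\eta_P)/\eta_P$. If it is convex, every such chord has slope at most $(1-F(\eta_P))/(1-\eta_P)$. Both slopes are at most $1/v_P$. Therefore
$$|\Delta|\le|\hat\eta_P-\eta_P|\min\big(e^{|u|},1/v_P\big).$$
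Apply Assumption 2, together with $(v_P+r^\zeta)^{1-\theta}\le v_P^{1-\theta}+r^{\zeta(1-\theta)}$ and $\min(e^{|u|},1/v_P)\le e^{\theta|u|}v_P^{\theta-1}$. This proves the first claim.

Since $q\ge2$, Jensen's inequality, Fubini's theorem and Lemma B.1 give
$$\mathbf E\bar\Delta^q\le\int\mathbf E|\Delta|^q\,d\mathbb Q_X\le(2C_0r)^q\int e^{q|u|}\,d\mathbb Q_X\le Cr^q.\qquad∎$$

The last display replaces the union bound over target points that produces $\sqrt{\log n}$ in (1.2).

**Lemma B.3.** *If $\lambda$ is below a small constant, there is an event $G$ with $\Pr(G^c)\le C(r^q+n^{-q})$ on which (2.1) has a minimizer and every minimizer satisfies*
$$\|\hat\beta-\beta-H^{-1}\xi\|\le C(\bar\Delta+\lambda^2).$$

*Proof.* We use the standard localization of a convex loss; see Chardon et al. (2024) for its use in logistic regression without an offset. Condition on the source sample.

*Step 1: the population gradient.* Let $\tilde p=\eta_Q+\Delta$. Since $|\sigma''|\le1$ and $|\tilde p(1-\tilde p)-\eta_Q(1-\eta_Q)|\le|\Delta|$,
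$$\big|\sigma(\gamma(\tilde p)+b^\top T)-\eta_Q-\eta_Q(1-\eta_Q)\,b^\top T\big|\le|\Delta|(1+|b^\top T|)+(b^\top T)^2.$$
Multiply by $|a^\top T|$ for a unit $a$ and integrate. Cauchy–Schwarz and Lemma B.1 give
$$\|\Psi(b)-Hb\|\le C(\bar\Delta+\|b\|^2),\qquad\|b\|\le1.\tag{B.3}$$

*Step 2: fluctuations.* Put $Z(b)=\Psi_n(b)-\Psi(b)+\xi$, so that $Z(0)=0$. Let $\rho\le1$ depend on the source sample only. We claim that, with conditional probability at least $1-Cn^{-q}$,
$$\|\xi\|\le C_1\lambda,\qquad\sup_{\|b\|\le\rho}\|Z(b)\|\le C_1(\rho\lambda+\rho^2).\tag{B.4}$$

In regime (F), all moments of $\|T\|$ are bounded. Apply the Marcinkiewicz–Zygmund inequality of order $6q$ to each coordinate, followed by Markov's inequality. Outside an event of probability $Cn^{-q}$, each of
$$\xi,\qquad\nabla\Psi_n(0)-\nabla\Psi(0),\qquad\frac1n\sum_i\|T(X_i)\|^3-\int\|T\|^3\,d\mathbb Q_X$$
has norm at most $n^{-1/3}$. Taylor's formula then gives (B.4).

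In regime (G), the bound on $\xi$ is the last inequality of A2 with $y=n^{1/3}$. For unit $a$, the increment $a^\top(Z(b)-Z(b'))$ is a centred average of terms bounded by $|a^\top T|\,|(b-b')^\top T|$. These have sub-exponential norm at most $C\|b-b'\|$.

Take $2^{-k}\rho$-nets $N_k$ of the ball as in A1, with $N_0=\{0\}$. For $k\ge1$ there are at most $e^{4kd}$ pairs in $N_k\times N_{k-1}$. Apply A2 with $y=k(4d+n^{1/3})$ to every pair at distance at most $3\cdot2^{-k}\rho$, and note that $(d+y)/n\le5k\lambda^2$. Outside an event of probability $\sum_{k\ge1}2e^{-kn^{1/3}}\le Cn^{-q}$, all these pairs satisfy
$$\|Z(b)-Z(b')\|\le Ck2^{-k}\rho\lambda.$$
Sum along the successive net approximations of any $b$, and use the continuity of $Z$. This proves (B.4).

*Step 3: localization.* By (B.3) and (B.4),
$$\|\Psi_n(b)-Hb+\xi\|\le C_2(\bar\Delta+\rho\lambda+\rho^2),\qquad\|b\|\le\rho.\tag{B.5}$$
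Choose $\rho=4(C_1\lambda+C_2\bar\Delta)/\kappa$. If $\lambda$ and $\bar\Delta$ are below a small constant, then $\rho\le1$ and $C_2(\lambda+\rho)\le\kappa/2$. By Lemma B.2, the condition on $\bar\Delta$ fails with probability at most $Cr^q$. Let $G$ be the event that this condition and (B.4) both hold.

On $G$, for $\|b\|=\rho$,
$$b^\top\Psi_n(b)\ge\rho\big\{\kappa\rho-C_1\lambda-C_2\bar\Delta-C_2\rho(\lambda+\rho)\big\}\ge\kappa\rho^2/4>0.$$
By convexity, minimizers exist and all lie within distance $\rho$ of $\beta$. Each satisfies $\Psi_n(\hat\beta-\beta)=0$. The claim follows from (B.5), since $\rho\lambda+\rho^2\le C(\bar\Delta+\lambda^2)$. ∎

### B.2 Lower bound

**Proof of Theorem 2.** We build three families, one for each term of the rate. They share the following structure.

The law $\mathbb P_X$ is uniform on $[0,1]^D$. Let $O_0$ and $O_1$ be the parts of the open cube where the first coordinate is below $1/3$ and above $2/3$, respectively. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $0$ on $O_0$ and $1$ on $O_1$. For $0<p\le1/2$, put
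$$\eta^{(p)}=\tfrac1{10}+\big(p-\tfrac1{10}\big)\chi.$$
Let $b_0=\min\{1,1/B,\sqrt{M/8}\}$ in regime (G), and $b_0=\min\{1,1/B,\tau(\log2)/\sqrt d\}$ in regime (F). Each target marginal has the form
$$\mathbb Q_X=(1-w)\nu_0+w\nu_1.\tag{B.6}$$
The law $\nu_0$ lives on $2^d$ points of $O_0$, at which $T$ takes the values $b_0\varepsilon$ for $\varepsilon\in\{\pm1\}^d$. It is the uniform law on these points, conditioned on $|\beta^\top T|\le1$. This component supplies the information required by Assumption 3. The component $\nu_1$ carries the points that are hard to classify. Lemma B.4 below verifies Assumptions 1, 3 and 4.

Each family uses finitely many points, chosen freely in specified open sets. We choose them all distinct, across the three families and all sample sizes, and set $T=0$ elsewhere. This defines a single Borel map $T$.

**Non-parametric part.** This is a hypercube of bumps as in Audibert and Tsybakov (2007), placed where $\eta_P$ is small. Put
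$$\delta=\delta_{\theta_*}(r_m^*),\quad\Lambda=\tau(\alpha\log(1/\delta)),\quad p=\sigma(-B\Lambda),\quad h=\tfrac13(p\delta)^{1/s},\quad w=(c_1\delta/5)^\alpha,$$
where $c_1\le1/2$ is a small constant. We have $e^{-B\Lambda}/2\le p\le e^{-B\Lambda}$. So (2.3) and A5 give
$$p^{\theta_*}\delta\le r_m^*,\qquad w\le\delta^\alpha\le Cp.\tag{B.7}$$

The set $O_1$ contains $N\ge(6h)^{-D}$ disjoint open cubes of side $h$. Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on a smaller open cube. Let $\phi_j$ be its rescaling to the $j$-th cube. For $\omega\in\{\pm1\}^N$, set
$$\eta_P=\eta^{(p)}+c_1p\delta\sum_{j=1}^N\omega_j\phi_j,\qquad\beta=Be_1.$$
The bumps have disjoint supports and height at most $(3h)^s$, so the derivatives of order $k$ of their sum are $O(h^{s-k})$. Hence Assumption 6 holds, with Taylor polynomials and a constant $L_0=L_0(s,D)$.

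Let $\nu_1$ put mass $1/(2N)$ on each of $N$ points $x_j$ with $\phi_j(x_j)=1$ and $T(x_j)=\Lambda e_1$. It puts the remaining mass $1/2$ on a point of $O_0$ with $T=-\Lambda e_1$, where $\eta_Q\le1/10$. With $y=c_1\delta\omega_j$, a direct calculation gives
$$\eta_Q(x_j)-\frac12=\frac y{2\{2(1-p)+y(1-2p)\}}.$$
The expression in braces lies in $[1,5/2]$. Thus $\eta_Q(x_j)-1/2$ has the sign of $\omega_j$ and absolute value in $[c_1\delta/5,c_1\delta/2]$. It follows that $w\nu_1(A_t)\le t^\alpha$ for $t\le1/5$. Also $\Lambda\le\tau(\log(1/w))$, so Lemma B.4 applies when $c_1$ is small.

Suppose $\omega$ and $\omega'$ differ in one coordinate. By A4, the divergence between the corresponding laws of the two samples is at most
$$Cc_1^2\,(mp+nw)\,h^D\delta^2.\tag{B.8}$$
By (B.7) and $n\le m$, this is at most
$$Cc_1^2\,m\,p^{(s+D)/s}\delta^{(2s+D)/s}=Cc_1^2\,m\,(p^{\theta_*}\delta)^{(2s+D)/s}\le Cc_1^2,$$
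which is at most $1/2$ for small $c_1$.

Under a uniformly random $\omega$, every classifier therefore disagrees with $f_*$ at each $x_j$ with probability at least $1/4$. Its average excess risk is at least
$$\frac14\cdot\frac w2\cdot\frac{2c_1\delta}5=c\,\delta^{1+\alpha}.$$

For part (b), use the same family with $\delta=\delta_1(r_m)$. Smoothness is no longer required, so we may take $h$ small enough that (B.8) is at most $1/2$. Equation (2.3) now gives $p\delta\le r_m$. The fixed estimate $\hat\eta_P=\eta^{(p)}$ therefore has error at most $r_m$ everywhere, and the same risk bound proves (b).

**Parametric part: the tail term.** Take $\eta_P=\eta^{(1/2)}$ and
$$\Lambda=\tau\big(\tfrac\alpha4\log n\big),\qquad\beta=\pm\frac{c_2}{\sqrt n}e_1,\qquad\delta=\frac{c_2\Lambda}{\sqrt n},\qquad w=(\delta/5)^\alpha.$$
Let $\nu_1$ be uniform on two points of $O_1$ with $T=\pm\Lambda e_1$. For a small constant $c_2\le B$, we have $\delta\le n^{-1/4}$ and $w\le1/2$. In particular $\Lambda\le\tau(\log(1/w))$.

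We use the elementary bound
$$|\sigma(a)-1/2|\ge\min(|a|,1)/5.\tag{B.9}$$
It shows that $|\eta_Q-1/2|\ge\delta/5$ at both points, so Lemma B.4 applies. The two hypotheses give opposite Bayes labels at both points.

The hypotheses share $\mathbb P$ and $\mathbb Q_X$. By A4, their divergence is at most $\frac12c_2^2\int(e_1^\top T)^2\,d\mathbb Q_X$, which is at most $1/2$ for small $c_2$ by Lemma B.1. By A4 and A5,
$$\mathcal R(T)\ge\frac{w\delta}{10}\ge c\Big(\frac{\tau(\log n)}{\sqrt n}\Big)^{1+\alpha}.$$
If $d$ is bounded, then $\sqrt d\le C\tau(\log2)\le C\tau(\log n)$. So this also gives the term $\sqrt{d/n}$ in regime (F), and in regime (G) for $d$ below any fixed $d_0$.

**Parametric part: the dimension term.** Consider regime (G), with $d\ge d_0$ for a large absolute constant $d_0$, and with $\alpha\le1$ or $\alpha\ge2$. Let $\Omega\subset\{\pm1\}^d$ be a Varshamov–Gilbert set. For $\omega\in\Omega$, take $\eta_P=\eta^{(1/2)}$ and
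$$\delta=c_3\min\big(1,\sqrt{d/n}\big),\qquad\beta_\omega=\frac{\delta\,\omega}{b_0\sqrt d},\qquad w=(\delta/10)^\alpha.$$
Here $c_3\le\min(1/4,b_0B)$ is small enough that $w\le1/2$. At a point with $T=b_0\varepsilon$ we have $\beta_\omega^\top T=\delta Z_\omega$, where $Z_\omega=\omega^\top\varepsilon/\sqrt d$.

Choose $2^d$ points of $O_1$ at which $T$ takes the values $b_0\varepsilon$. For $\alpha\le1$, let $\nu_1$ be uniform on them. For $\alpha\ge2$, condition this uniform law on $|Z_\omega|\ge1/2$. By A3, $\nu_1$ has density at most $8$ relative to the uniform law. By Chebyshev's inequality, the conditioning in $\nu_0$ removes probability at most $\delta^2\le1/16$.

For $t\le1/5$, (B.9) gives $\nu_1(A_t)\le\nu_1(0<|Z_\omega|<5t/\delta)$.

* If $\alpha\le1$, the atom bound in A3 shows that this is at most $\min(1,10t/\delta)$.
* If $\alpha\ge2$, it vanishes unless $10t>\delta$.

In both cases $w\nu_1(A_t)\le w(10t/\delta)^\alpha=t^\alpha$. So Lemma B.4 applies to the resulting laws $\mathbb Q_\omega$.

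Let $\mathbb Q_0$ be the reference law with the same $w$, with $\beta=0$ and with no conditioning. By the chain rule and A4,
$$\mathrm{KL}(\mathbb Q_\omega\|\mathbb Q_0)\le-\log(1-\delta^2)+\mathbb I\{\alpha\ge2\}\,w\log8+\delta^2\le C\delta^2.$$
The source law does not depend on $\omega$, so the divergence for the full samples is at most $Cc_3^2d$. For small $c_3$ and large $d_0$, Fano's inequality shows that every estimate of $\omega$ errs with average probability at least $1/2$.

It remains to separate the Bayes classifiers. Let $\omega\ne\omega'$ and let $\varepsilon$ be uniform. Write $Z_\omega=Z_1+Z_2$ and $Z_{\omega'}=Z_1-Z_2$, where $Z_2$ collects the coordinates at which $\omega$ and $\omega'$ differ. Then $Z_1$ and $Z_2$ are independent, and $\Pr(|Z_1|\le2)\ge3/4$. Since $Z_2$ has at least $d/8$ terms, the central limit theorem gives $\Pr(Z_2\ge5/2)\ge c$ for $d\ge d_0$. Hence
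$$\Pr\big(Z_\omega\ge1/2,\ Z_{\omega'}\le-1/2\big)\ge c.$$
At the corresponding points of $O_1$, both marginals give mass at least $w2^{-d}$, the Bayes labels differ, and $|2\eta_Q-1|\ge\delta/5$ under both laws. So every classifier $f$ satisfies
$$\mathcal E_{\mathbb Q_\omega}(f)+\mathcal E_{\mathbb Q_{\omega'}}(f)\ge cw\delta.$$
Estimate $\omega$ by a minimizer of $\omega\mapsto\mathcal E_{\mathbb Q_\omega}(f)$. When this estimate errs, the true excess risk is at least $cw\delta/2$. Therefore $\mathcal R(T)\ge c\,\delta^{1+\alpha}$.

The largest of the three lower bounds gives part (a). ∎

**Lemma B.4.** *Consider (B.6) with $\eta_P=1/10$ on $O_0$, $\|\beta\|\le B$ and $w\le1/2$. Suppose that the conditioning in $\nu_0$ removes probability at most $1/16$, and that $w\nu_1(A_t)\le t^\alpha$ for $t\le1/5$. Suppose also that, under $\nu_1$, either*

*(i) $\|T\|\le\tau(\log(1/w))$, or*

*(ii) the regime is (G), and $T/b_0$ has density at most $8$ relative to the uniform law on $\{\pm1\}^d$.*

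*Then Assumptions 1, 3 and 4 hold with $C_\alpha=5^\alpha$ and $\kappa=\kappa_0:=b_0^2/160$.*

When $\beta$ is a multiple of $e_1$ the conditioning removes nothing, because $b_0B\le1$.

*Proof.* Under $\nu_0$ we have $1/(1+9e)\le\eta_Q\le e/(9+e)<1/4$. Thus $\nu_0(A_t)=0$ for $t\le1/5$. For $t>1/5$ we have $5^\alpha t^\alpha>1$. This proves Assumption 1.

Under $\nu_0$ we also have $\eta_Q(1-\eta_Q)\ge1/40$. For unit $a$, Cauchy–Schwarz and A3 show that the removed set contributes at most $\sqrt{3/16}<1/2$ to $\mathbf E(a^\top\varepsilon)^2=1$. Hence $H\succeq\frac12\cdot\frac1{40}\cdot\frac{b_0^2}2\,I$, which is Assumption 3.

Assumption 4 is trivial for $z\le\log2$. Let $z>\log2$ and $E_z=\{|a^\top T|>\tau(z)\}$. In regime (F), $\nu_0(E_z)=0$. In regime (G), A3 and $b_0^2\le M/8$ give $\nu_0(E_z)\le4e^{-4z}\le e^{-z}$.

In case (i), $\nu_1(E_z)>0$ forces $z<\log(1/w)$, so $w\nu_1(E_z)\le e^{-z}$. In case (ii), $w\nu_1(E_z)\le8e^{-4z}\le e^{-z}$. Adding the two components proves Assumption 4. ∎

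### B.3 The source estimate

**Proof of Theorem 3.** Fix $x\in S_P$. Write $\eta=\eta_P(x)$, $v=v_P(x)$, $r=r_m^*$ and $v_0=r^\zeta=h_0^{s\wedge1}$. Note that $r\le v_0\le\hat v\le1$. We may assume $h_0\le r_0\wedge1$, since otherwise $m$ is bounded and the claim is trivial.

Lemma B.5 below, with $h=h_0$, gives $\|\tilde\eta-\eta\|_q\le Cr$. So $W=1+|\tilde\eta-\eta|/v_0$ satisfies $\|W\|_q\le C$. Since $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$,
$$\hat v\le(v+v_0)W,\qquad v+v_0\le2\hat vW.$$
The second bandwidth satisfies
$$\hat h\le h_0,\qquad\hat h^s=r\hat v^{1-\theta_*}\le\hat v,\qquad m\hat h^D=\hat v/\hat h^{2s}.$$
Condition on the first half of the sample and apply Lemma B.5 to the second half. The conditional $q$-norm of $\check\eta_{\hat h}(x)-\eta$ is at most
$$C\hat h^s\Big(1+\sqrt{\frac{v+v_0}{\hat v}}+\frac{\hat h^s}{\hat v}\Big)\le Cr\hat v^{1-\theta_*}W^{1/2}\le Cr(v+v_0)^{1-\theta_*}W,$$
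where the last step uses $1-\theta_*<1/2$. Now take the $q$-norm over the first half. The final clipping adds at most $1/m\le r^2\le rv_0^{1-\theta_*}$. ∎

**Lemma B.5.** *For $x\in S_P$ and $h\le r_0\wedge1$, the estimate based on $N$ observations satisfies*
$$\|\check\eta_h(x)-\eta_P(x)\|_q\le C\left(h^s+\sqrt{\frac{v_P(x)+h^{s\wedge1}}{Nh^D}}+\frac1{Nh^D}\right).$$

*Proof.* We follow the local polynomial analysis of Audibert and Tsybakov (2007), keeping track of the label variance.

A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere,
$$\sup_{\|a\|=1}\mathrm{Leb}\{z\in\mathbb B(0,1):|a^\top U(z)|\le t\}\to0\qquad\text{as }t\to0.$$
Consequently
$$\int_EUU^\top dz\succeq cI\quad\text{whenever }E\subset\mathbb B(0,1)\text{ and }\mathrm{Leb}(E)\ge c_0\,\mathrm{Leb}(\mathbb B(0,1)).\tag{B.10}$$

We use (B.10) twice. First, $|p_x|\le1+L$ on $\mathbb B(x,r_0\wedge1)\cap S_P$, so the coefficients of $p_x$, expanded about $x$, are uniformly bounded. Since $p_x(x)=\eta_P(x)$, it follows that
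$$|\eta_P(x')-\eta_P(x)|\le Ch^{s\wedge1},\qquad x'\in\mathbb B(x,h)\cap S_P.\tag{B.11}$$
Second, $\mathbf E\hat\Gamma\succeq2c'I$ for a constant $c'>0$. The entries of $h^{-D}U_iU_i^\top$ have absolute value and second moment at most $Ch^{-D}$. By Bernstein's inequality, $\hat\Gamma\succeq c'I$ outside an event of probability $Ce^{-cNh^D}$. The error is at most one, so this exceptional event contributes at most $C/(Nh^D)$ to the $q$-norm.

When $\hat\Gamma\succeq c'I$, least squares reproduces the polynomial $p_x$, and therefore
$$|\check\eta_h(x)-\eta_P(x)|\le\frac1{c'}\Big\|\frac1N\sum_ih^{-D}U_i\big(Y_i^P-p_x(X_i^P)\big)\Big\|.$$
Each coordinate of a summand is bounded by $Ch^{-D}$ and has mean at most $Ch^s$ in absolute value. Moreover,
$$\mathbf E\big[(Y^P-p_x(X^P))^2\mid X^P\big]=v_P(X^P)+\big(\eta_P(X^P)-p_x(X^P)\big)^2.$$
By (B.11), each coordinate thus has second moment at most $Ch^{-D}(v_P(x)+h^{s\wedge1})$. The moment form of Bernstein's inequality in A2 completes the proof. ∎
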